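\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \PX {\mathcal{P}_X}
\def \x {\mathbf{x}}
\def \w {\mathbf{w}}
\def \bv {\mathbf{v}}
\def \bu {\mathbf{u}}
\def \e {\mathbf{e}}
\def \f {\mathbf{f}}
\def \q {\mathbf{q}}
\def \z {\mathbf{z}}
\def \eps {\varepsilon}
\def \ind {\mathbf{1}}

\title{Knowing the Norm Tells an Active Learner When to Stop:\\ Tight Bounds on the Value of Prior Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Mahdavi and Jin proposed that an active learner can save labels if it is told the norm of the linear function that minimizes a convex surrogate risk. We determine what this knowledge is worth, up to logarithmic factors, to a learner that must stop by itself with excess risk at most $\eps$. We treat the exponential, logistic and truncated quadratic losses in a Hilbert space of arbitrary dimension, under Tsybakov noise with parameter $\kappa$ and a source condition with exponent $\nu>0$. If $\kappa<(4+4\nu)/(3+2\nu)$, an upper bound on the norm leaves the label complexity at $\widetilde\Theta(1/\eps)$, whereas the exact norm lowers it polynomially. For example, it becomes $\widetilde\Theta(\eps^{-(4\kappa-4)/(3\kappa-2)})$ when $\nu\ge1$ and $1<\kappa\le4/3$. Above the threshold, the exact norm does not change the rate. We give matching upper and lower bounds for every $\kappa>1$, every $\nu$, and every precision to which the norm is known. The exponent has a transition at $\nu=3/4$, below which the lower bound comes from the Forrelation problem of quantum query complexity.
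\end{abstract}

\section{Introduction}
An active learner chooses which examples are labeled, and is judged by the number of labels it needs to reach excess risk $\eps$. Under the Tsybakov condition~\cite{Tsy} with $\kappa>1$, this number is polynomial in $1/\eps$ in the worst case~\cite{CN}. Zhang, Mahdavi and Jin~\cite{ZMJ} asked whether such a barrier can be broken by one real number of prior knowledge, the norm of the minimizer $\w_*$ of a convex risk. In this work we show that the norm does change the rate for learners that must decide when to stop, and we determine by how much. Suppose that $\|\w_*\|^2$ is known up to relative error $\Delta$, and that $\w_*$ satisfies a source condition with exponent $\nu$, on which the correctness of the learner may not rely. For $1<\kappa<2$ and $\alpha=1/(\kappa-1)$, the optimal dimension-free label complexity is, up to logarithmic factors,
\begin{equation}\label{eqn:rate}
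\Psi_\Delta(\eps)=\eps^{-\frac{a}{1+\alpha}}+\eps^{-\frac{b}{b+\alpha-1}}+\frac{\Delta^{\frac{\alpha-1}{2}}}{\eps},
\qquad a=2+\frac{2}{1+2\nu},\quad b=\max\Big\{4,\,2+\frac{3}{2\nu}\Big\}.
\end{equation}
For $\kappa\ge2$ it is the first term alone, and we then define $\Psi_\Delta(\eps)$ to be that term. When $\kappa=1.1$ and $\nu=1/2$, for example, an upper bound on the norm gives $\eps^{-1}$, the exact norm gives $\eps^{-5/14}$, and neither exponent can be improved.

Our work is closest to~\cite{ZMJ} and to the study of self-verifying learners in~\cite{BHV,YHC}. A learner may hold a good classifier long before it can rule out a rare region in which $\w_*$ has a large undiscovered component. Searching for such a region takes about $1/\eps$ labels. The key idea is that the norm replaces this search by a subtraction: if the well-sampled directions account for all but $r^2$ of $\|\w_*\|^2$, then no undiscovered component is larger than $r$. The cost of certifying this turns out to be $r^{-b}$ labels, and the remaining search, among points of margin $O(r)$, costs $r^{\alpha-1}/\eps$. Balancing the two gives the middle term of (\ref{eqn:rate}). Our lower bound shows that no other use of the norm does better.

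\section{Related Work}
Margin-based active learning~\cite{BBZ} has nearly optimal label complexity for halfspaces under Tsybakov noise and a uniform marginal~\cite{WS}. For general marginals, a common assumption is that the model is well specified~\cite{CCG,DGS,GWZ,HY19}. For linear and logistic models in $\R^d$, about $d\,\eps^{-2/(1+\alpha)}$ labels then suffice~\cite{GWZ}, and in the kernel bounds of~\cite{DGS} a log-determinant plays the role of $d$. These analyses use only an upper bound on $\|\w_*\|$. Our bounds involve no dimension, eigenvalue decay or disagreement coefficient. The exact norm is used in~\cite{ZMJ}, together with a growth condition on the binary risk, to obtain a bound that is logarithmic in $1/\eps$ for a range of parameters. Section~\ref{sec:II} notes that this range is empty for the losses considered here. We know of no earlier proof that the exact norm changes the exponent of the label complexity for these losses.

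The gap between finding a good classifier and verifying it was identified in~\cite{BHV}. In the noise-free Bayesian setting, knowing the prior permits self-verification with $o(1/\eps)$ labels~\cite{YHC}. Certification for finite-dimensional logistic models is studied in~\cite{Cert}. In statistics, confidence balls are often built from estimates of quadratic functionals~\cite{RV}. The nearest precedent for our use of the norm is in quantum tomography, where the known trace of a positive matrix makes adaptive confidence sets in nuclear norm possible~\cite{CEGN}.

Several of our tools are borrowed. Denoising by repeated queries at nearby points appears in~\cite{Kaa,HY15}, shrinking margin regions in~\cite{BBZ,GWZ}, and spectral cut-off under source conditions in~\cite{BPR}. The Gaussian distributions in our last lower bound are those of Forrelation~\cite{AA,RT}. We analyze them by Gaussian interpolation, as in~\cite{BS}, and by a martingale argument of the kind used for noisy decision trees in~\cite{GTW}.

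\section{Assumptions}
We fix the notation, state the assumptions, and then explain them.

\subsection{Notations}
The input $X$ has distribution $\PX$ on the unit ball of a separable Hilbert space, and $\Sigma=\E[X\otimes X]$. The label is $Y\in\{-1,+1\}$. The loss $\phi$ is the exponential loss $e^{-z}$, the logistic loss $\log(1+e^{-z})$, or the truncated quadratic loss $\max(0,1-z)^2$, and the convex risk of $f$ is $\E[\phi(Yf(X))]$. As in~\cite{HY15}, the learner sees an unlimited i.i.d.\ sequence of unlabeled examples, and pays only for the labels it requests. It may return any classifier. Its excess risk is its error probability minus that of the Bayes classifier.

We assume $\eps,\delta\le1/8$. The constants $c,C>0$ may change from line to line. They may depend on $\phi$ and on the parameters $R,\alpha,\mu,\nu,A$ below, but never on $\eps,\delta,\Delta$ or the dimension. The symbols $\widetilde O$ and $\widetilde\Theta$ hide such constants and powers of $\log(1/(\eps\delta))$.

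\subsection{Assumptions}
\begin{itemize}
\item {\bf Assumption (I)}: The learner is given $R$ with $(1-\Delta)R^2\le\|\w_*\|^2\le R^2$, where $\Delta\in[0,1]$. For the truncated quadratic loss we require $R<1$.
\item {\bf Assumption (II)}: The function $f_*(\x)=\ip{\w_*}{\x}$ minimizes the convex risk among all measurable functions.
\item {\bf Assumption (III)}: $\w_*=\Sigma^\nu\bu$ for some $\bu$ with $\|\bu\|\le A$, where $\nu>0$.
\end{itemize}
The case $\Delta=0$ is the prior knowledge assumed in~\cite{ZMJ}, and $\Delta=1$ means that only an upper bound is known. From now on we divide $\w_*$ and $f_*$ by $R$, so that the given bound is $\|\w_*\|\le1$. The noise is measured by the margin condition
\begin{equation}\label{eqn:margin}
\Pr\{|f_*(X)|\le z\}\le(\mu z)^\alpha\quad\text{for all }z>0,
\end{equation}
where $\alpha>0$. It implies the Tsybakov condition of~\cite{ZMJ} with $\kappa=1+1/\alpha$.

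\begin{definition}
An \emph{instance} is a distribution satisfying Assumption (II) with $\|\w_*\|\le1$. It is \emph{regular} if it also satisfies Assumptions (I) and (III) and condition (\ref{eqn:margin}). A learner is \emph{self-verifying} if, on every instance, with probability at least $1-\delta$ it stops and returns a classifier with excess risk at most $\eps$. The label complexity $\Lambda_\Delta(\eps,\delta)$ is the least $n$ for which some self-verifying learner, on every regular instance, stops within $n$ labels with probability at least $1-\delta$.
\end{definition}

\subsection{Justification for Assumption (II)}\label{sec:II}
This assumption is made in~\cite{HY19,ZMJ}. Minimizing the conditional risk~\cite{BJM} shows that it amounts to
\[
\E[Y\mid X=\x]=g(f_*(\x)).
\]
Here $g(z)=\tanh(\beta z)$ with $\beta=R$ for the exponential loss and $\beta=R/2$ for the logistic loss, while $g(z)=\beta z$ with $\beta=R$ for the truncated quadratic loss. In each case $c|z|\le|g(z)|\le\beta|z|$ on $[-1,1]$ and $g(1)<1$. The excess risk of a classifier $h$ is
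\begin{equation}\label{eqn:excess}
\E\big[|g(f_*(X))|\,\ind\{h(X)\ne\sgn f_*(X)\}\big].
\end{equation}

\paragraph{Remark} In the notation of~\cite{ZMJ}, the logarithmic bound of their Theorem~6 needs $\gamma(\gamma_--\gamma_+/\kappa)\le1$. There, a direction at distance $r$ from that of $\w_*$ is assumed to have excess risk between $\ell_-r^{\gamma_-}$ and $\ell_+r^{\gamma_+}$, and $\gamma\ge2$ for our three losses. Such a direction disagrees with $\w_*$ only where $|f_*|\le r$. By (\ref{eqn:excess}) and the Tsybakov condition, $\ell_-r^{\gamma_-}\le Cr(\ell_+r^{\gamma_+})^{1/\kappa}$. In dimension at least two we may let $r\to0$, which gives $\gamma_--\gamma_+/\kappa\ge1$. So that case of their theorem does not occur for these losses.

\subsection{Justification for Assumption (III)}
Some assumption of this kind is needed for the norm to be informative. Adding to $\w_*$ a vector orthogonal to the support of $\PX$ raises the norm without changing the data, and turns an exact norm into a mere upper bound. Assumption (III) is the usual source condition of kernel methods~\cite{BPR}, and it limits the part of $\w_*$ that lies in nearly invisible directions. A self-verifying learner may profit from it, but has to be correct when it fails. Our separations concern such learners. We claim no gain for a learner that is allowed to trust Assumption (III).

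\section{Algorithm}
Let $L=K\log(1/(\eps\delta))$, where $K$ is a sufficiently large constant depending only on $g$. We first remove the link function.

\begin{lemma}\label{lem:probe}
Given $\x$ in the support of $\PX$, one can use $O(L)$ fresh labels to generate a variable $V\in\{-L,L\}$ with $|\E V-f_*(\x)|=O(e^{-L})$. The constants depend only on $g$.
\end{lemma}

We call this operation a \emph{probe} at $\x$. The algorithm runs in epochs $n=2,4,8,\dots$, and each epoch has two phases.

\paragraph{Certification} Let $\widehat\Sigma$ be the average of $X\otimes X$ over $\lceil8Ln^2\rceil$ unlabeled examples. Let $\z$ and $\z'$ be two independent averages of $VX$, each over $n$ fresh examples $X$ with one probe $V$ at each. For $\lambda$ in the grid $\{1/n,2/n,4/n,\dots,1,2\}$, let $P_\lambda$ project onto the eigenvectors of $\widehat\Sigma$ with eigenvalue at least $\lambda$. Let $T_\lambda$ be the inverse of $\widehat\Sigma$ on that subspace and zero on its orthogonal complement. Put $\bv_\lambda=T_\lambda\z$, $\bv'_\lambda=T_\lambda\z'$ and $\sigma=5L^2/\sqrt n$. For $\lambda\le1$ define
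\begin{equation}\label{eqn:cert}
r_\lambda^2=\max\Big\{\frac{\sigma^2}{\lambda},\ 1-\ip{\bv_\lambda}{\bv'_\lambda}+2\sigma\|T_\lambda^{1/2}\bv_\lambda\|+\frac{\sigma^2}{\lambda^{3/2}}\Big\}.
\end{equation}
For $\lambda=2$ we have $P_\lambda=0$, and we set $r_\lambda=1$. The prior knowledge enters through the number $1$ in (\ref{eqn:cert}). Let $r=\min_\lambda r_\lambda$, and let $\w_0=\bv_\lambda$ for a minimizing $\lambda$.

\paragraph{Refinement} For $j\ge0$ put $s_j=2^{1-j}r$ and $p_j=\eps/(Ls_j)$. Let $U_0$ be the unit ball. Stage $j\ge1$ works on the region
\[
U_j=\{\x\in U_{j-1}:|\ip{\w_{j-1}}{\x}|\le s_{j-1}\},
\]
where it fits $f_*$ to accuracy $s_j$ by perceptron steps. It starts from $\bv_{\lambda_j}$, where $\lambda_j$ is the least grid value with $\sigma/\sqrt{\lambda_j}\le s_j/8$, or $2$ if there is none. The classifier $h_j$ predicts $\sgn\ip{\w_i}{\x}$ for the first $i<j$ with $|\ip{\w_i}{\x}|>s_i$, and predicts $+1$ if there is no such $i$. Algorithm~\ref{alg:1} gives the details. It does not use $\alpha,\mu,\nu,A$ or $\Delta$.

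\begin{algorithm}[t]
\caption{Active Learning with a Norm Certificate}\label{alg:1}
\begin{algorithmic}[1]
\FOR{$n=2,4,8,\dots$, up to the first $n\ge(L/\eps)^{10}$}
\STATE Compute $r$, $\w_0$ and the vectors $\bv_\lambda$.
\FOR{$j=1,2,\dots$ (abandon the epoch if this loop would exceed $n$ probes)}
\STATE Set $\w=\bv_{\lambda_j}$.
\STATE Draw a batch of $M_j=\lceil8L/p_j\rceil$ fresh examples. Let $S$ list those in $U_j$.
\STATE If $|S|\le2p_jM_j$, {\bf return} $h_j$.
\STATE For each $\x\in S$, let $\hat f(\x)$ be the average of $\lceil128L^3/s_j^2\rceil$ probes at $\x$.
\STATE If some $\x\in S$ has $|\hat f(\x)-\ip{\w}{\x}|>3s_j/4$, pick one, add $\frac{s_j}{2}\sgn(\hat f(\x)-\ip{\w}{\x})\,\x$ to $\w$, and go to line 5. Otherwise set $\w_j=\w$.
\ENDFOR
\ENDFOR
\STATE {\bf Return} the constant classifier $+1$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}
We first state the guarantees of the two phases and deduce the upper bound. The matching lower bound is in Section~\ref{sec:lower}. The lemmas are proved in the Appendix.

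\subsection{Basics}
Every batch, except the last one of an epoch, uses a probe. Hence a run involves at most $(L/\eps)^{O(1)}$ probes, batches and batch points. We call a probability \emph{negligible} if it is at most $(L/\eps)^{O(1)}e^{-L/2}$, with constants depending only on $g$. For large $K$, a negligible probability is below $\delta$. By Lemma~\ref{lem:probe}, each probe is within $O(e^{-L})$ in total variation of a $\{-L,L\}$-valued variable with mean exactly $f_*(\x)$. At a negligible cost in probability, we therefore treat all probes as unbiased.

\begin{lemma}\label{lem:cert}
On every instance, except with negligible probability, the following hold in every epoch.
\begin{enumerate}
\item[(a)] $\|(I-P_\lambda)\w_*\|\le r_\lambda$ for all $\lambda$ in the grid.
\item[(b)] There is a set $N$ with $\PX(N)\le e^{-L/2}$ such that $|\ip{\bv_\lambda-P_\lambda\w_*}{\x}|\le\sigma/\sqrt\lambda$ for all $\x\notin N$ and all $\lambda$ in the grid.
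\item[(c)] If the instance is regular, then $\|(I-P_\lambda)\w_*\|\le C(\lambda^\nu+1/n)$ for all $\lambda$ in the grid, and $r^2\le\Delta+CL^4n^{-2/b}$.
\end{enumerate}
\end{lemma}

The certificate bounds the part of $\w_*$ outside a subspace. It does not bound $\|\w_0-\w_*\|$, which may be much larger than $r$.

\begin{lemma}\label{lem:refine}
On every instance, except with negligible probability, Algorithm~\ref{alg:1} returns a classifier with excess risk at most $\eps$. If (\ref{eqn:margin}) holds, then on the same event stage $j$ uses no probes unless $s_j\ge t:=c(\eps/L)^{1/(1+\alpha)}$, and it uses at most
\begin{equation}\label{eqn:stage}
CL^5\,\frac{s_j^{\alpha-1}}{\eps}\Big(1+\frac{\|(I-P_{\lambda_j})\w_*\|^2}{s_j^2}\Big)
\end{equation}
probes. Each epoch has $O(L)$ stages.
\end{lemma}

\subsection{Upper Bound on the Label Complexity}
\begin{thm}\label{thm:upper}
Algorithm~\ref{alg:1} is self-verifying. For all $\alpha,\mu,\nu,A>0$ and $\Delta\in[0,1]$, on every regular instance it stops within $\widetilde O(\Psi_\Delta(\eps))$ labels with probability at least $1-\delta$.
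\end{thm}

\begin{proof}
The first claim is part of Lemma~\ref{lem:refine}. For the second, consider an epoch with $n\ge1/t$, and put $\rho=n^{-\nu/(1+2\nu)}$. The choice of $\lambda_j$ gives $\lambda_j\le128\sigma^2/s_j^2$. By Lemma~\ref{lem:cert}(c), for $s_j\ge t$ the bound (\ref{eqn:stage}) is $\widetilde O(\Gamma(s_j)/\eps)$, where
\[
\Gamma(s)=s^{\alpha-1}\max\{1,(\rho/s)^{2+4\nu}\}.
\]
Every stage that uses probes has $t\le s_j\le\bar r:=(\Delta+CL^4n^{-2/b})^{1/2}$. Since $b\ge2+1/\nu$, we have $\bar r\ge\rho$. As $\Gamma$ is the maximum of two powers of $s$, its maximum over $[t,\bar r]$ is attained at an endpoint, and at $t$ if $\alpha\le1$. Thus the refinement needs
\[
\widetilde O\Big(t^{-2}+n^{-2\nu}t^{-4-4\nu}+\frac{n^{-(\alpha-1)/b}+\Delta^{(\alpha-1)/2}}{\eps}\Big)
\]
probes, where the last term is absent if $\alpha\le1$. Note that $a=(4+4\nu)/(1+2\nu)>2$. So this number is at most $n$, and $n\ge1/t$, once $n\ge CL^C\Psi_\Delta(\eps)$. The algorithm stops no later than the first such epoch. Epoch $n$ uses at most $3n$ probes of $O(L)$ labels each, and summing over the epochs completes the proof.
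\end{proof}

\subsection{Lower Bound on the Label Complexity}\label{sec:lower}
\begin{thm}\label{thm:lower}
Let $\alpha,\nu>0$, $\mu\ge12$ and $A\ge A_0(\alpha,\nu)$. For all sufficiently small $\eps$, all $\delta\le1/8$ and all $\Delta\in[0,1]$,
\[
\Lambda_\Delta(\eps,\delta)\ge\frac{c\,\Psi_\Delta(\eps)}{\sqrt{\log(1/\eps)}}.
\]
The bound also holds for learners that know $\PX$ and all the parameters, and that have to be correct only on instances satisfying Assumption (I) and (\ref{eqn:margin}).
\end{thm}

\paragraph{Remark} Together the theorems give $\Lambda_\Delta=\widetilde\Theta(\Psi_\Delta)$. The exact norm improves polynomially on an upper bound if and only if $a<1+\alpha$, that is,
\[
\kappa<\kappa_0:=\frac{4+4\nu}{3+2\nu}\in\Big(\frac43,2\Big).
\]
In this range, any fixed $\Delta>0$ loses the whole improvement in the exponent, while $\Delta\le\eps^{2/(b+\alpha-1)}$ retains all of it. For $1<\kappa<2$, no amount of regularity brings the exponent below $4/(\alpha+3)=(4\kappa-4)/(3\kappa-2)$. This is larger than the exponent $(2\kappa-2)/\kappa$ available in a fixed dimension.

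\subsubsection{The Construction}
Let $k\ge1$ be an integer, let $m\ge2$ be a power of two, and let $s\le1/4$ be a power of $1/4$. Let $W$ be the orthogonal Walsh--Hadamard matrix of order $m/2$, and put
\[
H=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad G=I+\tfrac12H.
\]
Then $H$ is symmetric, $H^2=I$, its diagonal is zero, and $|H_{ij}|\le\sqrt{2/m}$. Take orthonormal vectors $\e_0,\dots,\e_k$, and unit vectors $\q_1,\dots,\q_m$ orthogonal to them with Gram matrix $G$. The marginal is the law of
\[
X=\tfrac12\big(Z\e_0+\zeta\e_{\iota}+\ind\{Z=1\}\,\zeta'\q_J\big).
\]
The five variables are independent, $\zeta$ and $\zeta'$ are uniform signs, $\iota$ and $J$ are uniform on $\{1,\dots,k\}$ and $\{1,\dots,m\}$, and $\Pr\{Z=4^{-l}\}=(1-4^{-\alpha})4^{-l\alpha}$ for $l\ge0$. Thus $\Pr\{Z\le z\}\le z^\alpha$. The operator $\Sigma$ is block diagonal. Its eigenvalues are at least $c$ on $\e_0$, equal to $1/(4k)$ on $\e_1,\dots,\e_k$, and at least $c/m$ on the span of the $\q_j$, where $c$ depends only on $\alpha$.

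For $\f\in\R^m$, let $\q(\f)$ be the vector in that span with $\ip{\q(\f)}{\q_j}=f_j$ for all $j$. Then $\|\q(\f)\|^2=\f^\top G^{-1}\f$. Our targets have the form
\begin{equation}\label{eqn:target}
\w=\theta\Big(\e_0+2s\sum_{i=1}^k\omega_i\e_i+\q(\f)\Big),\qquad \theta\ge\tfrac13,\quad\omega\in\{-1,0,1\}^k,
\end{equation}
where either $\f=0$, or $s\le1/16$ and $\|\f\|\le2s$. Since $Z$ and $s$ are powers of $1/4$, we have $|Z\pm2s|\ge Z/2$. If $\f\ne0$, we also have $1-2s-|f_J|\ge1/2$. Hence $|\ip{\w}{X}|\ge Z/12$, and (\ref{eqn:margin}) holds. Each point $\x_i^\pm=(s\e_0\pm\e_i)/2$ has mass $(1-4^{-\alpha})s^\alpha/(2k)$. By (\ref{eqn:excess}), there is a constant $c_0>0$ such that
\begin{equation}\label{eqn:cost}
\text{each mistake at a point $\x_i^\pm$ adds at least $c_0s^{1+\alpha}/k$ to the excess risk.}
\end{equation}

Extend $g$ from $[-1,1]$ to a smooth function on $\R$ with bounded derivatives and values in a compact subset of $(-1,1)$. This defines a law $\Pr_\w$ of the run of a learner for every $\w$. The label distributions at $\x$ under $\w$ and $\w'$ have Kullback--Leibler divergence at most $C\ip{\w-\w'}{\x}^2$. Let $\mathcal E$ be an event determined by the run of a learner cut off at $n$ labels, and let $\x_1,\x_2,\dots$ be its queries. The chain rule and Pinsker's inequality give
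\begin{equation}\label{eqn:pinsker}
\big|{\Pr}_\w(\mathcal E)-{\Pr}_{\w'}(\mathcal E)\big|^2\le C\,\E_\w\sum_{l\le n}\ip{\w-\w'}{\x_l}^2.
\end{equation}

The next lemma says that the norm of $\q(\f)$ is hard to measure. The two Gaussian vectors in it have the same one-dimensional marginals, but the mean of $\|\q(\f)\|^2$ differs between them by a factor of three.

\begin{lemma}\label{lem:forr}
Let $0<\theta\le1$, let $\mathcal E$ be as above, and put $F(\f)=\Pr_{\theta(\e_0+\q(\f))}(\mathcal E)$. If $\f^\pm\sim\mathcal N(0,\tau(I\pm H))$ with $\tau>0$, then
\[
|\E F(\f^+)-\E F(\f^-)|\le C\tau n\sqrt{\frac{\log m}{m}}.
\]
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
Fix a learner as in the theorem that stops within $n$ labels, with probability at least $1-\delta$, on every regular instance. On such an instance, with probability at least $3/4$ it both stops within $n$ labels and has excess risk at most $\eps$. We take $m=2$ except in the last step.

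\paragraph{The first term} Let $s$ be the smallest power of $1/4$ with $c_0s^{1+\alpha}\ge8\eps$, and let $k=\lfloor s^{-2/(1+2\nu)}\rfloor$. In (\ref{eqn:target}) take $\f=0$, $\omega\in\{-1,1\}^k$ and $\theta^2=1/(1+4s^2k)\ge1/5$. These targets have norm one. They are regular, since $\|\Sigma^{-\nu}\w\|^2\le C+4s^2k(4k)^{2\nu}\le A_0^2$.

The Bayes label of $\x_i^+$ is $\omega_i$. Let $\hat\omega_i$ be the returned label of $\x_i^+$, or $+1$ if the learner does not stop within $n$ labels. By (\ref{eqn:cost}), the expected fraction of indices with $\hat\omega_i\ne\omega_i$ is at most $1/8+1/4$. On the other hand, let $n_i$ count the queries with $\iota=i$ among the first $n$. By (\ref{eqn:pinsker}), flipping $\omega_i$ changes the probability of $\{\hat\omega_i=1\}$ by at most $Cs\sqrt{\E_\w n_i}$. Average over $i$ and uniform $\omega$, and use $\sum_in_i\le n$ and Jensen's inequality. The expected fraction of errors is then at least $1/2-C\sqrt{ns^2/k}$. Hence
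\[
n\ge ck/s^2\ge cs^{-a}\ge c\,\eps^{-a/(1+\alpha)}.
\]
This settles the case $\alpha\le1$, and we assume $\alpha>1$ below.

\paragraph{Missing norm prevents stopping} Given $s$, set $k=\lfloor c_0s^{1+\alpha}/(2\eps)\rfloor$, and suppose $k\ge1$. Let $\mathcal E$ be the event that the learner stops within $n$ labels and labels all of $\x_1^-,\dots,\x_k^-$ as $+1$. By (\ref{eqn:cost}), one mistake at these points costs more than $\eps$. For targets (\ref{eqn:target}) with $\omega=0$, we therefore have
\begin{equation}\label{eqn:yes}
{\Pr}_\w(\mathcal E)\ge3/4\quad\text{if $\w$ is regular.}
\end{equation}
We claim that for such targets, and a small constant $c_1>0$,
\begin{equation}\label{eqn:no}
{\Pr}_\w(\mathcal E)\le1/4\quad\text{if }\|\w\|^2=1-4\theta^2s^2\text{ and }n\le c_1k/s^2.
\end{equation}
Indeed, some $i$ has $\E_\w n_i\le n/k$. The target $\w'=\w+2\theta s\e_i$ has norm exactly one, satisfies (\ref{eqn:margin}), and has Bayes label $-1$ at $\x_i^-$. So $\Pr_{\w'}(\mathcal E)\le1/8$, and (\ref{eqn:pinsker}) gives (\ref{eqn:no}).

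\paragraph{The third term} Let $\Delta>0$, and choose $s\in(\sqrt\Delta/8,\sqrt\Delta/2]$. If $k=0$, then $\Delta^{(\alpha-1)/2}/\eps\le C\eps^{-2/(1+\alpha)}$, which the first term covers. Otherwise take $\w=\theta\e_0$ with $\theta^2=1/(1+4s^2)\ge1-\Delta$. This target is regular and has $\|\w\|^2=1-4\theta^2s^2$. By (\ref{eqn:yes}) and (\ref{eqn:no}), $n>c_1k/s^2\ge c\Delta^{(\alpha-1)/2}/\eps$.

\paragraph{The second term for $\nu\ge3/4$} In this step and the next, choose $s$ within a factor of four of $\eps^{1/(b+\alpha-1)}$. For small $\eps$ we have $s\le1/16$, $k\ge1$ and $k/s^2\ge cs^{-b}$. The second term of (\ref{eqn:rate}) is of order $s^{-b}$, so we may assume $n\le c_1k/s^2$.

For $\nu\ge3/4$ we have $b=4$. Apply (\ref{eqn:yes}) to $\e_0$, and (\ref{eqn:no}) to $\theta\e_0$ with $\theta^2=1/(1+4s^2)$. Since $1-\theta\le2s^2$, inequality (\ref{eqn:pinsker}) gives $1/4\le Cns^4$, as required.

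\paragraph{The second term for $\nu<3/4$} Now $b=2+3/(2\nu)$. Let $m$ be the power of two in $(s^{-1/\nu}/2,s^{-1/\nu}]$, which is at least $16$ for small $\eps$. Put $\tau=3s^2/m$ and $\theta^2=1/(1+6s^2)$. Draw $\f^\pm$ as in Lemma~\ref{lem:forr}, and let $\tilde\f^\pm=\sqrt3\,s\,\f^\pm/\|\f^\pm\|$. Since $H\f^\pm=\pm\f^\pm$,
\[
\|\q(\tilde\f^-)\|^2=6s^2,\qquad\|\q(\tilde\f^+)\|^2=2s^2.
\]
The target $\theta(\e_0+\q(\tilde\f^-))$ has norm one. It is regular, since $\|\Sigma^{-\nu}\w\|^2\le C+Cs^2m^{2\nu}\le A_0^2$. The target $\theta(\e_0+\q(\tilde\f^+))$ has squared norm $1-4\theta^2s^2$. By (\ref{eqn:yes}) and (\ref{eqn:no}), $F(\tilde\f^-)\ge3/4$ and $F(\tilde\f^+)\le1/4$ almost surely.

It remains to undo the normalization. For either sign, $\f$ is an isotropic Gaussian vector in a subspace of dimension $m/2$. So $\f=D\tilde\f$, where $D$ is independent of $\tilde\f$ and $mD^2/2$ is chi-square with $m/2$ degrees of freedom. Hence $\E|D-1|\le\E|D^2-1|\le2/\sqrt m\le1/2$. Each coordinate of $\f$ has variance $\tau$, so $\E\|\tilde\f\|_\infty=\E\|\f\|_\infty/\E D\le C\sqrt{\tau\log m}$. It follows that $\E\|\f-\tilde\f\|_\infty\le Cs\sqrt{\log m}/m$. Each query involves at most one $\q_j$, so (\ref{eqn:pinsker}) gives $|F(\f)-F(\tilde\f)|\le C\sqrt n\,\|\f-\tilde\f\|_\infty$. With Lemma~\ref{lem:forr}, we obtain
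\[
\frac12\le\frac{Cns^2\sqrt{\log m}}{m^{3/2}}+\frac{Cs\sqrt{n\log m}}{m}.
\]
Therefore $n\ge cm^{3/2}/(s^2\sqrt{\log m})\ge cs^{-b}/\sqrt{\log(1/\eps)}$. \qed

\section{Conclusion}
We have determined, up to logarithmic factors, how many labels a self-verifying active learner saves by knowing the norm of the convex risk minimizer. The saving is polynomial exactly when $\kappa<(4+4\nu)/(3+2\nu)$, and in this dimension-free setting it is never exponential for $\kappa>1$. We have not optimized the dependence on $R$, and our probes rely on an unlimited supply of unlabeled data. Whether the same rates hold with polynomially many unlabeled examples remains open.

\appendix

\section{Proof of Lemma~\ref{lem:probe}}
The ball of radius $e^{-L}$ around $\x$ has positive mass, so the unlabeled sequence visits it infinitely often. The labels $y_1,y_2,\dots$ of fresh examples in this ball are i.i.d. Their mean $\bar y$ satisfies $|\bar y-g(f_*(\x))|\le\beta e^{-L}$ and $|\bar y|\le g(1)<1$. If $g(z)=\beta z$, put $V_0=y_1/\beta$. If $g(z)=\tanh(\beta z)$, choose $l=O(L)$ with $g(1)^{2l}\le e^{-L}$, and put
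\[
V_0=\frac1\beta\sum_{i=0}^{l-1}\frac{y_1y_2\cdots y_{2i+1}}{2i+1}.
\]
Then $\E V_0$ is a partial sum of the power series of $g^{-1}(\bar y)$, with remainder $O(e^{-L})$. In both cases $g^{-1}$ is Lipschitz on $[-g(1),g(1)]$, so $|\E V_0-f_*(\x)|=O(e^{-L})$. Also $|V_0|=O(\log L)$, which is at most $L$ for large $K$. Round $V_0$ randomly to $V\in\{-L,L\}$ with $\E[V\mid V_0]=V_0$. \qed

\medskip\noindent By separability, examples drawn from $\PX$ lie in its support almost surely, so the lemma applies to every probe made by Algorithm~\ref{alg:1}.

\section{Proof of Lemma~\ref{lem:cert}}
We use Hoeffding's inequality in a Hilbert space~\cite{Pin}: the average of $l$ independent centered vectors of norm at most $B$ has norm at most $B\sqrt{2L/l}$, except with probability $2e^{-L}$. For Hilbert--Schmidt operators it gives $\|\widehat\Sigma-\Sigma\|_{\rm HS}\le1/n$, and we condition on such a $\widehat\Sigma$. Put $\xi=\z-\widehat\Sigma\w_*$ and $\xi'=\z'-\widehat\Sigma\w_*$. Since $\E\z=\Sigma\w_*$, the same inequality gives $\|\xi\|\le\sigma$.

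Fix $\lambda\le1$ and drop the subscript, so that $\bv=P\w_*+T\xi$ and $\bv'=P\w_*+T\xi'$. We claim that for each fixed vector $\q$, except with probability $2e^{-L}$,
\begin{equation}\label{eqn:lin}
|\ip{T\q}{\xi}|\le\sigma\|T^{1/2}\q\|,
\end{equation}
and likewise for $\xi'$. Write $\eta=\|T^{1/2}\q\|$. As $\lambda\ge1/n$, we have $\|T\q\|\le\sqrt n\,\eta$. The variable $V\ip{T\q}{X}$ is thus bounded by $L\sqrt n\,\eta$, and its second moment is
\[
L^2\ip{T\q}{\Sigma T\q}\le L^2\big(\eta^2+\|T\q\|^2/n\big)\le2L^2\eta^2.
\]
Bernstein's inequality gives $|\ip{T\q}{\z-\Sigma\w_*}|\le(2L^{3/2}+\frac43L^2)\eta/\sqrt n$. Replacing $\Sigma$ by $\widehat\Sigma$ adds at most $\eta/\sqrt n$, which proves (\ref{eqn:lin}).

\paragraph{Part (a)} We have
\[
\ip{\bv}{\bv'}-\|P\w_*\|^2=\ip{T\w_*}{\xi}+\ip{T\bv}{\xi'}.
\]
Since $\bv$ is independent of $\xi'$, inequality (\ref{eqn:lin}) bounds the right side in absolute value by $\sigma(\|T^{1/2}\w_*\|+\|T^{1/2}\bv\|)$. These two norms differ by at most $\|T^{3/2}\xi\|\le\sigma\lambda^{-3/2}$. Substituting in (\ref{eqn:cert}) yields
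\begin{equation}\label{eqn:sandwich}
1-\|P\w_*\|^2\le r_\lambda^2\le1-\|P\w_*\|^2+4\sigma\|T^{1/2}\w_*\|+4\sigma^2\lambda^{-3/2}.
\end{equation}
The left side is at least $\|(I-P)\w_*\|^2$ because $\|\w_*\|\le1$. The case $\lambda=2$ is trivial, here and in part (b).

\paragraph{Part (b)} Let $N$ be the set of points of the unit ball at which the inequality fails for some $\lambda$. Apply (\ref{eqn:lin}) with $\q=\x$, and note that $\|T^{1/2}\x\|\le\lambda^{-1/2}$. The grid has $O(L)$ elements, so Fubini's theorem gives $\E\,\PX(N)=O(Le^{-L})$. Markov's inequality finishes the proof.

\paragraph{Part (c)} We use two standard inequalities for positive operators with spectra in $[0,1]$ (see~\cite{Bha,BPR}). For $\nu\le1$, we have $\|\Sigma^\nu-\widehat\Sigma^\nu\|\le\|\Sigma-\widehat\Sigma\|^\nu$. For $\nu\ge1$, we have $\|\Sigma^\nu-\widehat\Sigma^\nu\|_{\rm HS}\le\nu\|\Sigma-\widehat\Sigma\|_{\rm HS}$. As $\lambda\ge1/n$, in both cases $\|\w_*-\widehat\Sigma^\nu\bu\|\le C(\lambda^\nu+1/n)$. Hence
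\[
\|(I-P)\w_*\|\le C(\lambda^\nu+1/n),\qquad\|T^{1/2}\w_*\|\le C(1+\lambda^{\nu-1/2}).
\]
The first bound also holds for $\lambda=2$. By Assumption (I), $1-\|P\w_*\|^2\le\Delta+\|(I-P)\w_*\|^2$. Moreover $\sigma\lambda^{\nu-1/2}\le\lambda^{2\nu}+\sigma^2/\lambda$. So for $\lambda\le1$, inequality (\ref{eqn:sandwich}) gives
\[
r_\lambda^2\le\Delta+C\big(\lambda^{2\nu}+\sigma+\sigma^2\lambda^{-3/2}\big).
\]
Take $\lambda$ within a factor of two of $n^{-2/(4\nu+3)}$. Then $r^2\le\Delta+CL^4(n^{-1/2}+n^{-4\nu/(4\nu+3)})$, and the smaller of these two exponents is $2/b$. \qed

\section{Proof of Lemma~\ref{lem:refine}}
We work on the event of Lemma~\ref{lem:cert}. Each batch is drawn after $N$, $U_j$ and the current $\w$ are determined, and $p_jM_j\ge8L$. By the Chernoff and Hoeffding bounds, the following hold for all batches except with negligible probability.
\begin{enumerate}
\item[(i)] No batch point lies in $N$, and every estimate satisfies $|\hat f(\x)-f_*(\x)|\le s_j/8$.
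\item[(ii)] $|S|\le2M_j\max\{\PX(U_j),p_j\}$, and $|S|>2p_jM_j$ whenever $\PX(U_j)>4p_j$.
\item[(iii)] If $\{\x\in U_j:|\ip{\w-\w_*}{\x}|>s_j\}$ has mass more than $p_j$, then the batch contains one of its points.
\end{enumerate}
A stage with $p_j\ge1/2$ returns at once, so an epoch has at most $\log_2(L/\eps)+1$ stages.

\paragraph{Bounding the excess risk} Let $B_j=\{\x\in U_j:|\ip{\w_j-\w_*}{\x}|>s_j\}$. Parts (a) and (b) of Lemma~\ref{lem:cert} and the definition of $r_\lambda$ give $B_0\subseteq N$. Hence $\PX(B_0)\le\eps/(2L)\le p_0$. For $j\ge1$, the last batch of a completed stage has $|\ip{\w_j-\w_*}{\x}|\le7s_j/8$ on $S$, by (i). So $\PX(B_j)\le p_j$, by (iii). By the definition of $U_j$,
\begin{equation}\label{eqn:band}
|f_*(\x)|\le2s_{j-1}=4s_j\quad\text{for }\x\in U_j\setminus B_{j-1}.
\end{equation}
Suppose that $h_l$ is returned. Then $\PX(U_l)\le4p_l$, by (ii). A point outside $B_0\cup\dots\cup B_{l-1}\cup U_l$ receives its Bayes label. Assign every other point to the first set in this list that contains it. By (\ref{eqn:excess}) and (\ref{eqn:band}), the excess risk is at most
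\[
\frac{\eps}{2L}+\sum_{j=1}^{l-1}4\beta s_jp_j+16\beta s_lp_l\le\frac{\eps}{L}\big(1+4\beta(l+3)\big),
\]
which is at most $\eps$ for large $K$.

\paragraph{Bounding the number of updates} In stage $j$, put $\w^\circ=\bv_{\lambda_j}+(I-P_{\lambda_j})\w_*$. By Lemma~\ref{lem:cert}(b), $|\ip{\w^\circ-\w_*}{\x}|\le s_j/8$ at all batch points. (If $\lambda_j=2$, then $\w^\circ=\w_*$.) By (i), an update at $\x$ with sign $y$ has $y\ip{\w^\circ-\w}{\x}>s_j/2$. Thus
\[
\big\|\w+\tfrac12s_jy\x-\w^\circ\big\|^2\le\|\w-\w^\circ\|^2-\tfrac14s_j^2.
\]
The stage therefore has at most $1+4\|(I-P_{\lambda_j})\w_*\|^2/s_j^2$ batches.

\paragraph{Bounding the number of probes} A stage that uses probes has $p_j<1/2$. So $2\eps/L<s_j\le1$ and $M_j\le9L^2s_j/\eps$. Using $|S|\le M_j$, the refinement needs $O(L^9/\eps^4)$ probes on any instance. The last epoch is therefore never abandoned, and the algorithm returns some $h_l$.

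Now assume (\ref{eqn:margin}). By (\ref{eqn:band}), $\PX(U_j)\le(4\mu s_j)^\alpha+p_j/2$. If stage $j$ uses probes, then $\PX(U_j)>p_j$ by (ii), and so
\[
p_j<\PX(U_j)\le2(4\mu s_j)^\alpha.
\]
This gives $s_j\ge t$, and (ii) gives $|S|\le CL^2s_j^{1+\alpha}/\eps$. Multiplying by the number of probes per point and the number of batches proves (\ref{eqn:stage}). \qed

\section{Proof of Lemma~\ref{lem:forr}}
The unlabeled sequence and the learner's random bits do not depend on $\f$, so it suffices to prove the bound when they are fixed. By padding, we may assume that there are exactly $n$ queries. Given the earlier labels, the $l$th query is determined, and the law of its label depends on at most one coordinate $f_{j_l}$ of $\f$. Hence
\[
F(\f)=\sum_{y\in\mathcal E}\ \prod_{l=1}^n\pi_l(y_l\mid y_1,\dots,y_{l-1};f_{j_l}),
\]
where each factor is smooth in $f_{j_l}$, is bounded away from zero, and has bounded derivatives.

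Let $d_l$ be the derivative of $\log\pi_l$ with respect to $f_{j_l}$. Under the law of the run with parameter $\f$, the $d_l$ are martingale differences with $|d_l|\le C$. Define $S(l)\in\R^m$ by $S_j(l)=\sum_{i\le l}d_i\ind\{j_i=j\}$. For $i\ne j$ the mixed derivative $\partial_i\partial_j$ of the log-likelihood vanishes, so $\partial_i\partial_jF=\E[\ind_{\mathcal E}S_i(n)S_j(n)]$. Since $H$ has zero diagonal,
\begin{equation}\label{eqn:hess}
\sum_{i,j}H_{ij}\,\partial_i\partial_jF(\f)=\E[\ind_{\mathcal E}Q_n],\qquad Q_l=S(l)^\top HS(l).
\end{equation}

The zero diagonal also gives $Q_l-Q_{l-1}=2d_l\,(HS(l-1))_{j_l}$, so $Q_l$ is a martingale. Each coordinate of $HS(l)$ is a martingale with increments at most $C/\sqrt m$. By Azuma's inequality and a union bound over the coordinates, $\E\|HS(l)\|_\infty^2\le Cn\log m/m$ for $l\le n$. Consequently
\[
\E Q_n^2=\sum_{l=1}^n\E(Q_l-Q_{l-1})^2\le\frac{Cn^2\log m}{m}.
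\]
So the left side of (\ref{eqn:hess}) is at most $Cn\sqrt{\log m/m}$ in absolute value, for every $\f$.

Finally, let $\f_z\sim\mathcal N(0,\tau(I+zH))$ for $z\in[-1,1]$. The function $z\mapsto\E F(\f_z)$ is continuous, and for $|z|<1$ Gaussian integration by parts gives
\[
\frac{d}{dz}\E F(\f_z)=\frac\tau2\,\E\sum_{i,j}H_{ij}\,\partial_i\partial_jF(\f_z).
\]
Integrating over $[-1,1]$ completes the proof. \qed

\end{document}
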